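\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\nr}{\mathfrak{r}}
\newcommand{\ns}{\mathfrak{s}}
\newcommand{\sm}{\setminus}
\newcommand{\pb}{\,|\,}

\title{Exact Verifiability of Argumentation Semantics via Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semantics for Dung's argumentation frameworks is called rational if it ignores attacks between distinct self-attacking arguments. Baumann, Linsbichler and Woltran showed that every rational semantics is exactly verifiable by one of fifteen verification classes. Each class records certain information about the neighborhoods of conflict-free sets. Their proof obtains the fifteen classes by a case analysis of set expressions. We give a short, self-contained proof in which this analysis is replaced by one observation: the information in a class is determined by a partition of the four regions of a Venn diagram of two sets, and there are fifteen such partitions. We also show that rationality is necessary, that none of the fifteen classes can be dropped, and that a semantics may have more than one exact class.
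\end{abstract}

\section{Introduction}

In abstract argumentation \cite{Dung95}, a debate is modelled as a directed graph of arguments and attacks, called an \emph{argumentation framework} (AF). A \emph{semantics} selects the sets of arguments that may be accepted together. The many semantics in use are often compared by the general principles they satisfy (see \cite{BG07}). Baumann, Linsbichler and Woltran \cite{BLW16} proposed to compare them by how much of the graph they need to see. A \emph{verification class} reveals the conflict-free sets of an AF and, for each of them, some fixed Boolean combinations of its range and anti-range. A semantics is \emph{verifiable} by a class if these data and the set of arguments determine the extensions. It is \emph{exactly verifiable} if, in addition, no strictly less informative class suffices.

The main theorem of \cite{BLW16} (Theorem~4 there, restated in \cite[Theorem~6.21]{Bau20}) says that every \emph{rational} semantics, i.e.\ every semantics that ignores attacks between distinct self-attacking arguments, is exactly verifiable by one of fifteen specified classes. Most of the work lies in showing that these fifteen represent all classes \cite[Lemma~2]{BLW16}. That proof is divided according to the number of Boolean combinations revealed. The 21 pairs of non-trivial combinations are sorted into seven groups. Two groups are handled by six explicit conversion maps, and the other five by analogy. Longer tuples are treated by a separate claim, which is not correct as stated (see Example~\ref{ex:partitions}), although the lemma is true. We know of no simpler proof in the literature.

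The proof given here has three steps.
\begin{enumerate}
\item Relative to two sets, an argument lies in neither, in the first only, in the second only, or in both. A tuple of Boolean combinations tells some of these four cases apart and merges the others. Its information is therefore described by a partition of a four-element set, and the fifteen classes realize all fifteen partitions.
\item The neighborhoods of the conflict-free singletons reveal every attack on which a rational semantics can depend.
\item Among finitely many sufficient classes, one is minimal.
\end{enumerate}
The simplification lies in the first step. It treats tuples of all lengths at once, needs no set identities, and explains the number fifteen. The ideas of the other two steps come from \cite{BLW16}, and we prove both in full. The tools of the first step, truth tables and the comparison of maps by the partitions they induce, are classical (see \cite{Ore42} for the lattice of partitions). We are not aware of an earlier application to verification classes.

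Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:verify} contains the entire proof. Section~\ref{sec:complement}, which the proof does not need, shows that neither the hypothesis nor the list of classes can be improved.

\section{Preliminaries}\label{sec:prelim}

All notions in this section are those of \cite{BLW16}, whose results we cite in the numbering of the arXiv version.

Fix an infinite set $\U$ of arguments. An AF is a pair $F=(A,R)$ with $A\subseteq\U$ finite and $R\subseteq A\times A$. We write $A(F)$ for $A$, and say that $a$ \emph{attacks} $b$ if $(a,b)\in R$. The \emph{range} and the \emph{anti-range} of $S\subseteq A$ are
\[
S^+_F=S\cup\{b\mid (a,b)\in R\text{ for some }a\in S\},\qquad
S^-_F=S\cup\{b\mid (b,a)\in R\text{ for some }a\in S\}.
\]
The set $S$ is \emph{conflict-free} if $R\cap(S\times S)=\emptyset$, and $\cf(F)$ is the collection of all such sets.

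\subsection{Semantics}

A \emph{semantics} is any map $\sigma$ with $\sigma(F)\subseteq 2^{A(F)}$ for every AF $F$. The members of $\sigma(F)$ are called \emph{extensions}.

\begin{definition}
Let $F^l$ be the AF obtained from $F$ by deleting all attacks $(a,b)$ for which $a\neq b$ and both $a$ and $b$ attack themselves. A semantics $\sigma$ is \emph{rational} if $\sigma(F)=\sigma(F^l)$ for all AFs $F$.
\end{definition}

\subsection{Verification Classes}

\begin{definition}
A \emph{neighborhood function} is a map $\nr:2^\U\times2^\U\to(2^\U)^n$, $n\geq1$, such that each component of $\nr(X,Y)$ is given by a term built from $X$ and $Y$ with $\cup$, $\cap$ and $\sm$. The \emph{verification class} induced by $\nr$ assigns to an AF $F$ the set
\[
\widetilde F^{\nr}=\{(S,\nr(S^+_F,S^-_F))\mid S\in\cf(F)\}.
\]
\end{definition}

Eight functions with one component carry names:
\begin{align*}
\nr^{\epsilon}(X,Y)&=\emptyset, & \nr^{+}(X,Y)&=X, & \nr^{\pm}(X,Y)&=X\sm Y, & \nr^{\cap}(X,Y)&=X\cap Y,\\
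\nr^{\Delta}(X,Y)&=(X\cup Y)\sm(X\cap Y), & \nr^{-}(X,Y)&=Y, & \nr^{\mp}(X,Y)&=Y\sm X, & \nr^{\cup}(X,Y)&=X\cup Y.
\end{align*}
A string of superscripts denotes a tuple, so that $\nr^{+-}(X,Y)=(X,Y)$. We call $\nr^x$ \emph{listed} if $x$ is one of
\[
\epsilon,\quad {+},\quad {\pm},\quad {\cap},\quad \Delta,\quad {\cup},\quad {\mp},\quad {-},\quad
{+}{\pm},\quad {+}{\mp},\quad {\pm}{\mp},\quad {\cap}{\cup},\quad {-}{\pm},\quad {-}{\mp},\quad {+}{-}.
\]
These are the fifteen functions of \cite[Figure~1]{BLW16}.

\begin{definition}
For neighborhood functions $\nr$ and $\ns$, we write $\ns\succeq\nr$ ($\ns$ is \emph{more informative} than $\nr$) if there is a map $\delta$ with $\delta(\ns(X,Y))=\nr(X,Y)$ for all $X,Y\subseteq\U$. We write $\ns\approx\nr$ if also $\nr\succeq\ns$, and $\nr\prec\ns$ if $\ns\succeq\nr$ but $\nr\not\succeq\ns$.
\end{definition}

The relation $\succeq$ is reflexive and transitive, so $\prec$ is a strict partial order.

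\begin{definition}
A semantics $\sigma$ is \emph{verifiable} by (the class induced by) $\nr$ if there is a map $\gamma$ with $\gamma(\widetilde F^{\nr},A(F))=\sigma(F)$ for all AFs $F$. It is \emph{exactly verifiable} by $\nr$ if, moreover, it is not verifiable by any neighborhood function $\ns\prec\nr$.
\end{definition}

\section{Verifiability}\label{sec:verify}

Given $X,Y\subseteq\U$, define the \emph{type} of an argument $u\in\U$ by
\[
t_{X,Y}(u)=
\begin{cases}
0 & \text{if } u\notin X\cup Y,\\
1 & \text{if } u\in X\sm Y,\\
2 & \text{if } u\in Y\sm X,\\
3 & \text{if } u\in X\cap Y.
\end{cases}
\]
We identify an $n$-tuple of subsets of $\U$ with the map $\U\to\{0,1\}^n$ that records to which of them each argument belongs. The operations $\cup$, $\cap$ and $\sm$ act elementwise, so the type of $u$ alone decides which components of $\nr(X,Y)$ contain $u$. In other words, every neighborhood function $\nr$ has a \emph{truth table} $f_\nr:\{0,1,2,3\}\to\{0,1\}^n$ with
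\begin{equation}\label{eq:table}
\nr(X,Y)=f_\nr\circ t_{X,Y}\qquad\text{for all }X,Y\subseteq\U.
\end{equation}

\begin{definition}
Let $\pi(\nr)$ be the partition of $\{0,1,2,3\}$ in which $i$ and $j$ share a block iff $f_\nr(i)=f_\nr(j)$.
\end{definition}

As usual, one partition \emph{refines} another if each of its blocks lies inside a block of the other.

\begin{example}\label{ex:partitions}
The set $Y$ consists of the arguments of types $2$ and $3$, and $X\sm Y$ of those of type~$1$. Hence $\pi(\nr^-)=01\pb23$ and $\pi(\nr^\pm)=023\pb1$. Forming a tuple takes the common refinement, so $\pi(\nr^{-\pm})=0\pb1\pb23$. In the same way, $\pi(\nr^{+\pm\cap})=02\pb1\pb3=\pi(\nr^{+\pm})$.

The proof of \cite[Lemma~2]{BLW16} asserts that $\nr\approx\nr^{+-}$ whenever $\nr$ has at least three components. This fails for $\nr^{+\pm\cap}$, which takes the same value on $(\emptyset,\emptyset)$ and $(\emptyset,\{a\})$.
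\end{example}

\begin{table}[t]
\centering
\begin{tabular}{cl@{\qquad\qquad}cl@{\qquad\qquad}cl}
\toprule
\multicolumn{2}{l}{one or four blocks} & \multicolumn{2}{l}{two blocks} & \multicolumn{2}{l}{three blocks}\\
$x$ & $\pi(\nr^x)$ & $x$ & $\pi(\nr^x)$ & $x$ & $\pi(\nr^x)$\\
\midrule
$\epsilon$ & $0123$              & $\pm$    & $023\pb1$ & ${-}{\mp}$     & $01\pb2\pb3$\\
${+}{-}$   & $0\pb1\pb2\pb3$     & $\mp$    & $013\pb2$ & ${+}{\pm}$     & $02\pb1\pb3$\\
           &                     & $\cap$   & $012\pb3$ & ${\pm}{\mp}$   & $03\pb1\pb2$\\
           &                     & $\Delta$ & $03\pb12$ & ${\cap}{\cup}$ & $0\pb12\pb3$\\
           &                     & $+$      & $02\pb13$ & ${+}{\mp}$     & $0\pb13\pb2$\\
           &                     & $-$      & $01\pb23$ & ${-}{\pm}$     & $0\pb1\pb23$\\
           &                     & $\cup$   & $0\pb123$ &                & \\
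\bottomrule
\end{tabular}
\caption{The listed functions and their partitions. Every partition of $\{0,1,2,3\}$ occurs once: the second column runs through the seven choices of the block avoiding $0$, and the third through the six choices of the two-element block.}
\label{tab:partitions}
\end{table}

\begin{lemma}\label{lem:partition}
If $\pi(\ns)$ refines $\pi(\nr)$, then $\ns\succeq\nr$. Consequently, for every neighborhood function $\ns$ there is a listed function $\ns'\approx\ns$.
\end{lemma}

\begin{proof}
By assumption $f_\ns(i)$ determines $f_\nr(i)$, so $f_\nr=g\circ f_\ns$ for some map $g$. By \eqref{eq:table}, the map $\delta(v)=g\circ v$ sends $\ns(X,Y)$ to $\nr(X,Y)$. For the second claim, Table~\ref{tab:partitions} provides a listed $\ns'$ with $\pi(\ns')=\pi(\ns)$, and the first claim applies in both directions.
\end{proof}

The next observation is \cite[Proposition~3]{BLW16}.

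\begin{lemma}\label{lem:monotone}
If $\sigma$ is verifiable by $\nr$ and $\ns\succeq\nr$, then $\sigma$ is verifiable by $\ns$.
\end{lemma}

\begin{proof}
Applying $\delta$ to the second entry of each pair in $\widetilde F^{\ns}$ gives $\widetilde F^{\nr}$, which together with $A(F)$ determines $\sigma(F)$.
\end{proof}

We can now prove the main theorem of \cite{BLW16}.

\begin{theorem}\label{thm:main}
Every rational semantics is exactly verifiable by one of the fifteen listed neighborhood functions.
\end{theorem}

\begin{proof}
Let $\sigma$ be rational. An argument $a\in A(F)$ attacks itself iff $\{a\}$ is not a first entry in $\widetilde F^{\nr^{+-}}$. For every other $a$, the entry for $\{a\}$ supplies $\{a\}^+_F$ and $\{a\}^-_F$, and hence all attacks from and to $a$. The self-attacks and these attacks are precisely the attacks of $F^l$. Thus $\widetilde F^{\nr^{+-}}$ and $A(F)$ determine $F^l$, and with it $\sigma(F^l)=\sigma(F)$. So $\sigma$ is verifiable by $\nr^{+-}$.

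The listed functions by which $\sigma$ is verifiable therefore form a finite nonempty set. Let $\nr$ be $\prec$-minimal in this set, and suppose that $\sigma$ is verifiable by some neighborhood function $\ns\prec\nr$. Lemma~\ref{lem:partition} gives a listed $\ns'\approx\ns$. Then $\ns'\prec\nr$, and $\sigma$ is verifiable by $\ns'$ by Lemma~\ref{lem:monotone}. This contradicts the choice of $\nr$.
\end{proof}

The finiteness of $A(F)$ was not used, so the theorem also holds for semantics defined on all AFs over $\U$, finite or infinite.

\section{Complementing the Theorem}\label{sec:complement}

We first note that the hypothesis of Theorem~\ref{thm:main} is necessary.

\begin{proposition}\label{pro:converse}
A semantics that is verifiable by some neighborhood function is rational.
\end{proposition}

\begin{proof}
The AFs $F$ and $F^l$ have the same arguments, and they differ only in attacks whose two ends attack themselves in both. Hence they have the same conflict-free sets, with the same ranges and anti-ranges. No verification class distinguishes them.
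\end{proof}

Next we turn to the list of classes. Fix distinct arguments $a$ and $b$. There are exactly four AFs with arguments $\{a,b\}$ and conflict-free sets $\emptyset$ and $\{a\}$. They also serve as counterexamples in \cite[Example~4]{BLW16}.
\begin{center}
\begin{tikzpicture}[arg/.style={circle,draw,thick,minimum size=6mm,inner sep=0pt}]
\foreach \k in {0,1,2,3}{
  \node[arg,label=left:{$F_{\k}$:}] (a\k) at (3.5*\k,0) {$a$};
  \node[arg] (b\k) at (3.5*\k+1.3,0) {$b$};
  \path[->,thick] (b\k) edge[loop above] (b\k);
}
\draw[->,thick] (a1) to (b1);
\draw[->,thick] (b2) to (a2);
\draw[->,thick] (a3) to[bend right] (b3);
\draw[->,thick] (b3) to[bend right] (a3);
\end{tikzpicture}
\end{center}
With respect to the range and anti-range of $\{a\}$ in $F_i$, the argument $b$ has type $i$, while all other types are independent of $i$. The range and anti-range of $\emptyset$ are always empty. So \eqref{eq:table} gives, for every neighborhood function $\ns$,
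\begin{equation}\label{eq:test}
\widetilde{F_i}^{\ns}=\widetilde{F_j}^{\ns}\quad\Leftrightarrow\quad f_\ns(i)=f_\ns(j).
\end{equation}

\begin{proposition}\label{pro:tight}
For every neighborhood function $\nr$ there is a rational semantics $\sigma_\nr$, with conflict-free extensions only, such that the following are equivalent for every neighborhood function $\ns$:
\begin{enumerate}
\item $\pi(\ns)$ refines $\pi(\nr)$;
\item $\ns\succeq\nr$;
\item $\sigma_\nr$ is verifiable by $\ns$.
\end{enumerate}
In particular, $\sigma_\nr$ is exactly verifiable by $\ns$ iff $\ns\approx\nr$.
\end{proposition}

\begin{proof}
The set $\{\emptyset,\{a\}\}$ has four subsets, so we can choose subsets $E_0,\dots,E_3$ of it with $E_i=E_j$ iff $f_\nr(i)=f_\nr(j)$. Put $\sigma_\nr(F_i)=E_i$, and $\sigma_\nr(F)=\emptyset$ for all other AFs $F$. The pair $(\widetilde F^{\nr},A(F))$ shows whether $F$ is one of the $F_i$. If it is, the pair determines $f_\nr(i)$ by \eqref{eq:test}, and hence $E_i$. Thus $\sigma_\nr$ is verifiable by $\nr$, and it is rational by Proposition~\ref{pro:converse}.

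Now (1)$\Rightarrow$(2) is Lemma~\ref{lem:partition}, and (2)$\Rightarrow$(3) is Lemma~\ref{lem:monotone}. Assume (3) and let $f_\ns(i)=f_\ns(j)$. By \eqref{eq:test} we get $E_i=E_j$, that is, $f_\nr(i)=f_\nr(j)$. This proves (1). The last claim follows from the equivalence of (2) and (3).
\end{proof}

The equivalence of (1) and (2) identifies the hierarchy in \cite[Figure~1]{BLW16} with the lattice of partitions of a four-element set. The listed functions have distinct partitions, so each of them is the only listed exact class of some (admittedly artificial) rational semantics. Hence none can be dropped from Theorem~\ref{thm:main}. Moreover, applying the theorem to $\sigma_\nr$ shows that $\nr\approx\nr'$ for some listed $\nr'$. The classification in Lemma~\ref{lem:partition} is thus part of what any proof of the theorem establishes.

Finally, Theorem~\ref{thm:main} provides a minimal class, and there need not be a least one.

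\begin{example}
Call an argument \emph{loop-free} if it does not attack itself. Let the only $\sigma$-extension of $F$ be the set of loop-free arguments that have no loop-free attacker. The attacks between loop-free arguments can be read off the ranges of the conflict-free singletons, and also off their anti-ranges. So $\sigma$ is verifiable by $\nr^+$ and by $\nr^-$. It is not verifiable by $\nr^\epsilon$, since $(\{a,b\},\{(a,b)\})$ and $(\{a,b\},\{(b,a)\})$ have the same conflict-free sets but different extensions.

By Proposition~\ref{pro:tight}, any $\ns$ strictly below $\nr^+$ or $\nr^-$ has a one-block partition, so $\ns\approx\nr^\epsilon$. By Lemma~\ref{lem:monotone}, $\sigma$ is not verifiable by such an $\ns$. Hence $\sigma$ is exactly verifiable by each of the incomparable functions $\nr^+$ and $\nr^-$.
\end{example}

\section{Conclusions}

The fifteen verification classes of Baumann, Linsbichler and Woltran correspond to the fifteen partitions of the four Venn regions of range and anti-range. With this description, the classification of neighborhood functions takes a few lines and a table, and exact verifiability of rational semantics follows by choosing a minimal class. The same description shows that all fifteen classes are needed. Since a semantics can have several exact classes, a natural next question is which antichains of the partition lattice arise as the set of exact classes of a single semantics.

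\begin{thebibliography}{9}

\bibitem{BG07}
P.~Baroni and M.~Giacomin.
\newblock On principle-based evaluation of extension-based argumentation semantics.
\newblock \emph{Artificial Intelligence} 171(10--15):675--700, 2007.

\bibitem{Bau20}
R.~Baumann.
\newblock \emph{On the Existence of Characterization Logics and Fundamental Properties of Argumentation Semantics}.
\newblock Habilitation thesis. arXiv:2003.00767, 2020.

\bibitem{BLW16}
R.~Baumann, T.~Linsbichler, and S.~Woltran.
\newblock Verifiability of argumentation semantics.
\newblock arXiv:1603.09502, 2016. Conference version in \emph{Computational Models of Argument (COMMA 2016)}.

\bibitem{Dung95}
P.~M. Dung.
\newblock On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\newblock \emph{Artificial Intelligence} 77(2):321--357, 1995.

\bibitem{Ore42}
O.~Ore.
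\newblock Theory of equivalence relations.
\newblock \emph{Duke Mathematical Journal} 9(3):573--627, 1942.

\end{thebibliography}

\end{document}
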